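# Joint Learning of Under-Excited Linear Dynamical Systems: From Exponential to Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear system of dimension $d$ that is excited through a single channel can require $e^{\Omega(d)}$ observations to be identified. We show that observing related systems can remove this obstacle, even if they are all excited through the same channel. The transition matrices are unknown combinations of $k$ unknown basis matrices. The basis is an arbitrary contractive one with a Gaussian perturbation, and the coefficients are random. For $2\le k\le\log d$, the optimal total number of observations is $\exp(\Theta(kd^{1/k}))$. It is polynomial in $d$ exactly when $k=\Omega(\log d)$, although each system on its own remains exponentially hard. The upper bound holds for every nonzero noise covariance, and is attained by joint least squares and by a polynomial-time estimator. For small $k$ and a limited number $M$ of systems, we also show that the exponent is $kd/M+kd^{1/k}$, up to a factor $\log d$. The main step is a sharp lower bound for the smallest eigenvalue of a pooled controllability Gramian.

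**Keywords:** Multiple Linear Systems; Joint Estimation; Degenerate Noise; Controllability Gramian; Smoothed Analysis.

## 1. Introduction

When noise excites every direction of the state space, the transition matrix of a non-explosive linear time-invariant (LTI) system can be learned from polynomially many observations [2, 3, 4]. Many systems, however, have a large state and few sources of excitation. Their controllability Gramians can have exponentially small eigenvalues [5, 6]. Tsiamis and Pappas [7] showed that every identification method then needs exponentially many observations in the worst case. Related obstructions for input-output models appear in [8].

Modi, Faradonbeh, Tewari and Michailidis [1] study $M$ systems whose transition matrices are unknown combinations of $k$ unknown matrices. For trajectories of length $T$ and noise covariance $C$, their bound on the average squared error is, up to logarithms,
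$$\frac{\lambda_{\max}(C)}{\lambda_{\min}(C)}\Big(\frac kT+\frac{kd^2}{MT}\Big).$$
Pooling thus improves on the individual rate $d^2/T$ by a factor of up to $d^2/k$. Later work provides efficient algorithms, handles short records and treats other shared structures [9, 10, 11]. To our knowledge, these guarantees all rely on each system being well excited by itself. Cooperative and collective excitation conditions [12, 13] relax this requirement for a common parameter, but they take the richness of the pooled data as a hypothesis.

We ask whether a shared basis makes it possible to learn systems that cannot feasibly be learned one at a time. Repeating an experiment on the same system does not help, since every repetition misses the same directions. Different systems miss different directions, and the shared basis may carry information between them. The difficulty is to quantify this effect when all systems are built from only $k$ matrices and are driven along the same vector.

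Our results determine its size. For a perturbed basis, the factor $\lambda_{\max}(C)/\lambda_{\min}(C)$, which may be infinite, can be replaced by $e^{O(\nu)}$, where
$$\nu=\nu(d,k):=\min_{i\in\{1,\dots,k\}} i\,d^{1/i}.$$
For rank-one noise, no estimator achieves a smaller order of exponent. One basis matrix gives $\nu=d$, two give $\nu=2\sqrt d$, and $k\ge\log d$ gives $\nu\asymp\log d$. So the gain from joint learning can be exponential. Moreover, heterogeneity, which only increases the bound in [1], is here the source of the gain.

The proof treats impulse responses as polynomials in the coefficients of a system. It explores the state space forward from the noise channel and backward from a possibly unexcited direction, in the manner of the two-sided Lanczos process. We use the iterative Gaussian conditioning of Bolthausen [14], within the smoothed-analysis viewpoint of Spielman and Teng [15]. For few systems we use a second argument, which bounds the speed of a rational curve by counting level crossings, as in Spijker's lemma [16]. The lower bound builds on the weak-excitation mechanism of [7].

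Section 2 formulates the problem. Sections 3 and 4 state the upper and lower bounds, and Sections 5–7 prove them. Section 8 collects probabilistic tools, and Section 9 concludes.

**Notation.** The transpose, operator norm, Frobenius norm and pseudoinverse of $A$ are $A'$, $\|A\|$, $\|A\|_F$ and $A^+$. The orthogonal projector onto a subspace $\mathcal F$ is $P_{\mathcal F}$. The letters $c$ and $L$ denote small and large positive constants that may change between occurrences. They depend only on the constant $\rho$ below, as do the constants in $\lesssim$. Throughout, $d$ exceeds a constant that depends only on $\rho$.

## 2. Problem Formulation

For $m=1,\dots,M$ and $0\le t\le T$, we observe the states of
$$x_m(t+1)=A_mx_m(t)+\eta_m(t+1),\qquad x_m(0)=0\in\mathbb R^d. \tag{1}$$

**Assumption 1.** The vectors $\eta_m(t)$ are independent $N(0,C)$ and independent of the transition matrices. The scale is chosen so that $\|C\|=1$.

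Let $b$ be a unit leading eigenvector of $C$, so that $C\succeq bb'$. Nothing is assumed about the other eigenvalues.

**Assumption 2 (Smoothed shared basis).** We have $1\le k\le d/4$ and
$$A_m=W(\beta_m),\qquad W(\beta)=\sum_{i=1}^k\beta[i]\,W_i,\qquad W_i=\overline W_i+\frac{\sigma}{\sqrt d}\,G_i .$$
The entries of the $G_i$ are standard normal, the $\beta_m$ are uniform on the unit sphere of $\mathbb R^k$, and all of these are independent. The matrices $\overline W_i$ and the number $\sigma>0$ are arbitrary, subject to
$$\sup_{\|\beta\|=1}\|\overline W(\beta)\|+3\sigma\le\rho<1 .$$

The learner knows $k$, but neither the basis nor the coefficients. The choice $\overline W=0$ gives Gaussian bases, as in the simulations of [1].

Some perturbation is necessary. If all $W_i$ are upper Hessenberg and $C=e_1e_1'$, then the noise needs $d-1$ steps to reach the last coordinate. That coordinate has variance $O(\rho^{2d})$ in every system, whatever $k$ and $M$ are.

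We measure accuracy by
$$\mathrm{Err}(\widehat A)=\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\|_F^2 .$$

## 3. Joint Learning of Under-Excited LTI Systems

We consider two estimators. Both use the loss
$$\mathcal L(B_1,\dots,B_M)=\frac1{MT}\sum_{m=1}^M\sum_{t=0}^{T-1}\|x_m(t+1)-B_mx_m(t)\|^2 .$$

The *joint least-squares estimator* of [1] minimizes $\mathcal L$ over families that span a space of dimension at most $k$. Our analysis covers every such family whose loss is at most that of the true one.

The *two-step estimator* uses the vector $b$. If $C=bb'$, then $b$ is proportional to $x_1(1)$ and need not be supplied.

1. Compute individual least-squares estimates $\widetilde A_m$. Let $U\in\mathbb R^{d\times k}$ contain the leading left singular vectors of $[\widetilde A_1b,\dots,\widetilde A_Mb]$, and put $\widehat\beta_m=U'\widetilde A_mb$.
2. Minimize $\mathcal L$ over families $B_m=\sum_i\widehat\beta_m[i]\widehat W_i$, with the $\widehat\beta_m$ held fixed.

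This requires only linear regressions and one singular value decomposition.

Both estimators are governed by the pooled Gramian
$$\Gamma=\frac1M\sum_{m=1}^M\beta_m\beta_m'\otimes\Gamma_m\in\mathbb R^{kd\times kd},\qquad\text{where }\ \Gamma_m=\sum_{j\ge0}A_m^jC(A_m^j)' .$$
For rank-one noise, every $\Gamma_m$ has smallest eigenvalue $O(\rho^{2d})$. The pooled matrix is far better conditioned.

**Theorem 1 (Pooled excitation).** *There is a constant $L$ for which the following holds under Assumptions 1 and 2. In each of the two cases below, $\lambda_{\min}(\Gamma)\ge\gamma$ with probability at least $1-L/d$.*

*(a) $k\ge2$, $M\ge\sigma^{-L\nu}$, and $\gamma=\sigma^{L\nu}$.*

*(b) $2\le k\le\frac16\log d$, $M\ge4k$, and $\gamma=(\sigma/d)^{L(kd/M+\nu)}$.*

The exponent $\nu$ comes from a dimension count. In $J$ steps, one system moves the noise into at most $J+1$ directions. Across the family, the vectors $W(\beta)^jb$ with $j\le J$ have $\binom{J+k}{k}$ coefficients as polynomials in $\beta$. For $k\le\log d$, this number reaches $kd$ when $J\asymp\nu$. Theorem 1 shows that once enough coefficients are available, every direction is excited, at a cost that is only exponential in the number of steps.

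**Theorem 2 (Estimation error).** *In either case of Theorem 1, suppose that*
$$T\ge L\Big(\frac{d^4}{\sigma^4\gamma}+d\log M\Big).$$
*Then, with probability at least $1-L/d$, both estimators satisfy*
$$\mathrm{Err}(\widehat A)\lesssim\frac{d^5}{\sigma^4\gamma\,T}.$$

Since $\nu\ge\log d$, the powers of $d$ can be absorbed into the exponent. For fixed $\sigma$, an error of $\varepsilon\le1$ is therefore reached with $M=e^{O(\nu)}$ and $T=e^{O(\nu)}/\varepsilon$. Even for perturbations as small as $\sigma=d^{-O(1)}$, a total of $d^{O(\nu)}/\varepsilon$ observations suffices.

## 4. Limits of Joint Learning

The next result holds in the same random model, so it concerns typical systems.

**Theorem 3 (Lower bound).** *Under Assumptions 1 and 2, let $C=bb'$ and suppose that*
$$MT\le\exp\Big(c\Big[\frac{\min(k,M)\,d}{M}+\nu\Big]\Big).$$
*Then every estimator, even one that knows $\overline W$, $\sigma$, $b$ and all $\beta_m$, satisfies*
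$$\mathbb P\Big[\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\|^2\le\frac{\sigma^2}4\Big]\le\frac14 .$$

Taking $M=1$ shows that learning a system from its own trajectory requires $e^{\Omega(d)}$ observations. Taking $k=1$ shows that additional systems do not help unless they are diverse. Combining Theorems 2 and 3 gives our main conclusion.

**Corollary 1.** *Fix $\rho$ and $\sigma$, and let $C=bb'$. Call $(M,T)$ sufficient if some estimator has $\mathrm{Err}\le\sigma^2/4$ with probability at least $1/2$.*

*(i) For $2\le k\le d/4$, the smallest sufficient value of $MT$ is $e^{\Theta(\nu)}$. It is $\exp(\Theta(d^{1/k}))$ for fixed $k$, and it is polynomial in $d$ if and only if $k=\Omega(\log d)$.*

*(ii) Let $2\le k\le\frac16\log d$ and $4k\le M\le d$. If $T$ is the smallest sufficient length, then $\log(MT)$ is between constant multiples of $kd/M+\nu$ and $(kd/M+\nu)\log d$.*

For well-excited systems, $M$ divides the cost of learning the basis [1]. Part (ii) says that for under-excited systems, $M$ divides the *exponent* of that cost, until the exponent reaches $\nu$.

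## 5. Proof of Theorem 1

Facts F1–F7 and Lemmas 5–6 are stated in Section 8. Put $V=[W_1b,\dots,W_kb]$. By F2, F3 and Lemma 5, the event
$$\mathcal E_0=\big\{\|W(\beta)\|\le\rho\|\beta\|\ \text{for all }\beta,\quad \sigma_{\min}(V)\ge\sigma/4\big\}$$
has probability at least $1-e^{-cd}$.

We identify $\mathbb R^{kd}$ with the matrices $v\in\mathbb R^{d\times k}$ under the Frobenius norm. Define the homogeneous polynomials
$$p_j(\beta)=(v\beta)'\,W(\beta)^{j-1}b,\qquad j\ge1 .$$
Since $C\succeq bb'$,
$$\langle v,\Gamma v\rangle\ge\frac1M\sum_{m}\sum_{j\ge1}p_j(\beta_m)^2. \tag{2}$$

### 5.1 Polynomials and Gram operators

Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ in $k$ variables. Put
$$n_j=\dim\mathcal H_j=\binom{j+k-1}{k-1},\qquad D_j=n_0+\dots+n_j=\binom{j+k}k .$$
We use the Bombieri inner product, in which monomials are orthogonal and $\|\beta^\alpha\|^2=\alpha!/j!$. It is invariant under orthogonal changes of variables. Let $X_i$ denote multiplication by $\beta[i]$. For a positive semidefinite operator $S$ on $\mathcal H_j$, define an operator on $\mathcal H_{j+1}$ by
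$$\Phi(S)=\sum_{i=1}^kX_iSX_i^* .$$

**Lemma 1.** *We have $\Phi(I)=I$ and*
$$\det(I+\Phi(S))^{1/n_{j+1}}\ge\det(I+S)^{1/n_j}. \tag{3}$$
*If $p\in\mathcal H_j$, $g\sim N(0,I_k)$, and $\beta$ is uniform on the sphere, then*
$$\mathbb E\,p(g)^2\ge j!\,\|p\|^2,\qquad \mathbb E\,p(\beta)^2\ge\frac{\|p\|^2}{2^jn_j}. \tag{4}$$

*Proof.* On $\mathcal H_{j+1}$ we have $X_i^*=\partial_i/(j+1)$. Euler's identity gives
$$\sum_iX_iX_i^*=I,\qquad \sum_iX_i^*X_i=\frac{j+k}{j+1}\,I=\frac{n_{j+1}}{n_j}\,I .$$
Let $(\lambda_l,\phi_l)$ and $(\mu_a,\psi_a)$ be orthonormal eigensystems of $S$ and $\Phi(S)$. Then $\mu_a=\sum_l\pi_{al}\lambda_l$, where $\pi_{al}=\sum_i\langle\psi_a,X_i\phi_l\rangle^2$. The rows of $\pi$ sum to $1$ and its columns sum to $n_{j+1}/n_j$. Concavity of $\log(1+x)$ now gives (3).

Write $p=\sum c_\alpha\beta^\alpha$. Its Hermite component of degree $j$ has second moment $\sum c_\alpha^2\alpha!=j!\|p\|^2$, which gives the first part of (4). The second follows from $\mathbb E\|g\|^{2j}=k(k+2)\cdots(k+2j-2)\le2^jj!\,n_j$. ∎

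Fix $v$, and define the forward and backward sequences
$$f_j=W(\beta)^jb\quad(j\ge0),\qquad u_j=(W(\beta)')^{j-1}v\beta\quad(j\ge1).$$
Each is a vector of $d$ polynomials in $\mathcal H_j$. Let $\mathcal F_j\subset\mathbb R^d$ be the span of the coefficient vectors of $f_0,\dots,f_j$. Define $\mathcal B_j$ in the same way from $u_1,\dots,u_j$, and set $\mathcal F_{-1}=\mathcal B_0=\{0\}$. Both $\mathcal F_j$ and $\mathcal B_j$ have dimension at most $D_j$.

The parts that are new at step $j$ are
$$\tilde f_j=(I-P_{\mathcal F_{j-1}})f_j,\qquad \tilde u_j=(I-P_{\mathcal B_{j-1}})u_j .$$
Their Gram operators on $\mathcal H_j$ are
$$S_j=\sum_{a=1}^d\tilde f_j[a]\otimes\tilde f_j[a],\qquad R_j=\sum_{a=1}^d\tilde u_j[a]\otimes\tilde u_j[a].$$
In particular, $S_0=1$ and $R_1=v'v$.

**Lemma 2.** *Given the matrices $G_iP_{\mathcal F_{j-1}}$, the operator $S_{j+1}$ dominates, in the semidefinite order, an operator distributed as*
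$$\frac{\sigma^2}{d}\,\Phi(S_j)^{1/2}Z'Z\,\Phi(S_j)^{1/2},$$
*where $Z$ is a standard Gaussian matrix of size $(d-D_{j+1})\times n_{j+1}$. The same holds with $R$ in place of $S$, given $v$ and the matrices $P_{\mathcal B_{j-1}}G_i$.*

*Proof.* Reveal the $G_i$ successively on $\mathcal F_0,\dots,\mathcal F_{j-1}$. This determines $f_0,\dots,f_j$, and hence $\mathcal F_j$. By F1, the restrictions of the $G_i$ to $\mathcal F_{j-1}^\perp$ remain standard Gaussian.

Now $f_{j+1}$ equals a known term plus $\sigma d^{-1/2}\sum_i\beta[i]G_i\tilde f_j$. In an orthonormal basis of $\mathcal F_j^\perp$, its coordinates are therefore independent Gaussian polynomials with covariance $\sigma^2\Phi(S_j)/d$. There are at least $d-D_j$ of them, so Lemma 5 gives the claim. The backward statement follows by transposition. ∎

### 5.2 Lower bound for the coefficients

In this subsection, $2\le k\le\frac16\log d$, so that $\nu=kd^{1/k}$. Let $J$ be the largest integer with $D_J\le0.9d$, and put $s=\sigma^2/100$. Then
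$$100k\le J\le\nu,\qquad D_J\ge0.89d,\qquad n_J\le0.01d,\qquad d\le4^J. \tag{5}$$
The bounds on $J$ follow from $D_{100k}\le(101e)^k\le0.9d$ and $D_J\ge(J/k)^k$. The others follow from
$$\frac{D_{J+1}}{D_J}=1+\frac k{J+1},\qquad n_J=\frac{k\,D_J}{J+k},\qquad D_J\le2^{J+k}.$$
Also, $D_{2J+1}/D_J=\prod_{i=1}^k\frac{2J+1+i}{J+i}\ge1.99^k$, so
$$\sum_{j=J+1}^{2J+1}n_j\ge0.89\,(1.99^k-1)\,d\ge0.8\,n_2d. \tag{6}$$

For $j<J$, the matrix $Z$ in Lemma 2 has at least $0.1d$ rows and at most $0.01d$ columns. By F2, $Z'Z\succeq(d/100)I$ with probability at least $1-e^{-d/200}$. Since $\Phi(I)=I$, the event
$$\mathcal E_1=\{S_l\succeq s^lI\ \text{ for all }0\le l\le J\}$$
has probability at least $1-e^{-cd}$.

Define the linear map $Kv=(p_{J+1},\dots,p_{2J+1})$. The next proposition is the central estimate.

**Proposition 1.** *With probability at least $1-e^{-cd}$, we have $\|Kv\|\ge s^{14J}\|v\|_F$ for all $v$.*

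*Proof.* Put $\epsilon=s^{14J}$. Draw $v$ uniformly from the unit sphere of $\mathbb R^{kd}$, independently of $W$. We bound the quantity
$$\Xi=\mathbb E\big[\mathbf 1_{\mathcal E_1}\exp\big(-\|Kv\|^2/2\epsilon^2\big)\big]$$
from above and from below. Write $r_j=0.4\,d\,n_2/n_j$.

*Step 1: joining the two sequences.* Reveal $v$, and then carry out the backward exploration until the matrices $P_{\mathcal B_{J-1}}G_i$ are known. Call the resulting sigma-field $\mathcal G_0$. It determines $u_J$ and $R_J$. Next, carry out the forward exploration, and let $\mathcal G_l$ contain in addition the matrices $G_iP_{\mathcal F_{l-1}}$. Then $S_l$ is $\mathcal G_l$-measurable, and
$$p_{J+l+1}=u_J'\,W(\beta)f_l$$
is $\mathcal G_{l+1}$-measurable.

By F1, given $\mathcal G_l$, the blocks of the $G_i$ that map $\mathcal F_{l-1}^\perp$ to $\mathcal B_{J-1}^\perp$ are standard Gaussian. This holds whether or not $\mathcal F_{l-1}$ and $\mathcal B_{J-1}$ overlap. Hence $p_{J+l+1}$ is conditionally Gaussian, with covariance
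$$\frac{\sigma^2}d\sum_{a,i,e}\big(\tilde u_J[a]\,\beta[i]\,\tilde f_l[e]\big)^{\otimes2}.$$
This expression is linear and monotone in $S_l$. Replacing $S_l$ by $I=\Phi^l(1)$ turns it into $\sigma^2\Phi^{l+1}(R_J)/d$.

Put $a_0=\sigma^2s^J/(d\epsilon^2)$. On the event $S_l\succeq s^lI$, F4 and (3) give
$$\mathbb E\big[e^{-\|p_{J+l+1}\|^2/2\epsilon^2}\,\big|\,\mathcal G_l\big]\le\det\big(I+a_0\Phi^{l+1}(R_J)\big)^{-1/2}\le\det(I+a_0R_J)^{-n_{J+l+1}/(2n_J)}.$$
The last bound is $\mathcal G_0$-measurable. Applying it for $l=J,J-1,\dots,0$ and using (6), we obtain
$$\Xi\le\mathbb E\det(I+a_0R_J)^{-r_J}. \tag{7}$$

*Step 2: following the backward sequence to its start.* We first check that, for $2\le j\le J$,
$$d-D_j-n_j-2r_j\ge d/100 .$$
If $n_j\le100n_2$, then $D_j\le(j+1)n_j\le n_j^2=O(\log^4d)$ and $2r_j\le0.8d$. Otherwise $2r_j\le0.008d$, while $d-D_j-n_j\ge0.09d$.

Lemmas 2 and 6 therefore give, for every $a>0$,
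$$\mathbb E\det(I+aR_j)^{-r_j}\le\mathbb E\det\big(I+as\,\Phi(R_{j-1})\big)^{-r_j}\le\mathbb E\det(I+asR_{j-1})^{-r_{j-1}} .$$
The second inequality is (3), since $r_jn_j$ does not depend on $j$. Use both inequalities for $j=J,\dots,3$, and only the first for $j=2$. With $a_1=a_0s^{J-1}$, the bound (7) becomes
$$\Xi\le\mathbb E\det\big(I+a_1\Phi(v'v)\big)^{-0.4d}. \tag{8}$$
By (5), $a_1\ge s^{3J}/\epsilon^2\ge1$.

*Step 3: averaging over $v$.* Let $t_1\ge\dots\ge t_k$ be the eigenvalues of $v'v$, which sum to $1$. In variables that diagonalize $v'v$, the monomial $\beta[i]\beta[l]$ is an eigenvector of $\Phi(v'v)$ with eigenvalue $(t_i+t_l)/2$. Keeping the $k$ pairs $(1,l)$ and the $k-1$ pairs $(l,l)$ with $l\ge2$, we get
$$\det\big(I+a_1\Phi(v'v)\big)\ge a_1^{2k-1}(2k)^{-k}\det(v'v).$$

Write $v=Z/\|Z\|_F$ with $Z$ standard Gaussian, so that $v$ is independent of $\|Z\|_F$. For $r=0.4d$, Lemma 6 and Jensen's inequality give
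$$\mathbb E\det(v'v)^{-r}=\frac{\mathbb E\det(Z'Z)^{-r}}{\mathbb E\|Z\|_F^{-2kr}}\le\Big(\frac{kd}{d-k-2r}\Big)^{kr}\le(10k)^{kr}.$$
Since $2k-1\ge3k/2$, it follows from (8) that
$$\Xi\le\big[(20k^2)^{0.4}\,s^{-1.8J}\,\epsilon^{1.2}\big]^{kd}. \tag{9}$$
Note that the power of $\epsilon$ here exceeds $kd$, the dimension of $v$.

*Step 4: passing to all $v$.* For $j\le2J+1$ we have $2^jn_j\le32^J$. So (4) gives
$$\|Kv\|^2\le32^J\sum_{j=J+1}^{2J+1}\mathbb E_\beta\,p_j(\beta)^2. \tag{10}$$
On $\mathcal E_0$ we have $|p_j(\beta)|\le\|v\|_F$ on the sphere, and thus $\|K\|\le8^J$.

Let $\mathcal D$ be the event that $\mathcal E_0\cap\mathcal E_1$ holds and that $\|Kv_0\|\le\epsilon$ for some unit $v_0$. On $\mathcal D$, every $v$ within distance $\epsilon8^{-J}$ of $v_0$ satisfies $\|Kv\|\le2\epsilon$. This cap has measure at least $(\epsilon8^{-J}/3)^{kd}$, so
$$\Xi\ge e^{-2}\,(\epsilon8^{-J}/3)^{kd}\;\mathbb P[\mathcal D].$$
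Comparing with (9) and substituting $\epsilon^{0.2}=s^{2.8J}$ gives
$$\mathbb P[\mathcal D]\le e^2\big[10k\,(8s)^J\big]^{kd}\le e^2\,2^{-kd},$$
because $s\le1/900$ and $J\ge100k$. ∎

### 5.3 Many systems: proof of part (a)

Put $Q(v)=\sum_j\mathbb E_\beta\,p_j(\beta)^2$. If $k\le\frac16\log d$, then Proposition 1 and (10) give $Q(v)\ge s^{29J}\|v\|_F^2$ for all $v$, with probability at least $1-e^{-cd}$.

For larger $k$, let $k_0=\lfloor\frac16\log d\rfloor$. Write $\beta=O\beta_0$, where $O$ is a uniformly random $k\times k_0$ matrix with orthonormal columns and $\beta_0$ is uniform on the sphere of $\mathbb R^{k_0}$. For fixed $O$, the family $\beta_0\mapsto W(O\beta_0)$ satisfies Assumption 2 with $k_0$ basis matrices. Proposition 1 applies to it, with $J\lesssim\log d\le\nu$.

By Markov's inequality, with probability at least $1-e^{-cd}$ over $W$, the conclusion of the proposition holds for all $O$ outside a set of measure $e^{-cd}$. Since $\mathbb E\|vO\|_F^2=(k_0/k)\|v\|_F^2$, averaging over $O$ yields
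$$Q(v)\ge s^{29J}\,(k_0/k-e^{-cd})\,\|v\|_F^2\qquad\text{for all }v .$$

In both cases, $Q(v)\ge\sigma^{L_0\nu}\|v\|_F^2$ for a constant $L_0$. Here we used $s\ge\sigma^7$ and $\sigma^\nu\le1/d$, which follow from $\sigma\le1/3$.

Now condition on such a $W$ in $\mathcal E_0$. Then $\Gamma$ is an average of independent positive semidefinite matrices of norm at most $1/(1-\rho^2)$. By (2), their mean dominates $\sigma^{L_0\nu}I$. Applying F5 proves part (a), with $L=L_0+1$. ∎

### 5.4 Few systems: proof of part (b)

By part (a), we may assume $M<\sigma^{-(L_0+1)\nu}$. Keeping only the first $\min(M,n_J)$ systems then costs at most this factor in $\lambda_{\min}(\Gamma)$. Also $n_J\ge4k$ and $kd/n_J\le2\nu$ by (5). It thus suffices to treat $4k\le M\le n_J$.

Put $q=\lceil4kd/M\rceil$ and $h=J+q\le2d$. Consider polynomials in a variable $z$, taken modulo $z^h$, with coefficients in $\mathbb R^M$. We multiply coefficients coordinatewise and use the Euclidean norm on $\mathbb R^{Mh}$. Define
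$$Hv=\sum_{j<h}z^j\big((v\beta_m)'A_m^jb\big)_{m\le M}=\big((v\beta_m)'(I-zA_m)^{-1}b\big)_{m\le M}.$$
By (2), it is enough to prove $\sigma_{\min}(H)>\epsilon:=(\sigma/d)^{L_1h}$ for a large constant $L_1$. No constant in the argument below depends on $L_1$.

*Step 1: two properties of the coefficients.* The following hold with probability at least $1-L/d$.

(i) For each $m$, there is $p\in\mathcal H_{J+1}$ with $\|p\|\le d^{6(J+1)}$ that equals $1$ at $\beta_m$ and vanishes at the other $\beta_{m'}$.

(ii) For every unit $\ell\in\mathbb R^k$, at least half of the systems satisfy $|\ell'\beta_m|\ge d^{-2}$.

For (i), since $M\le n_{J+1}$, we can choose a polynomial of norm one that vanishes at the other points and is independent of $\beta_m$. Write $\beta_m=g/\|g\|$ with $g$ Gaussian. By (4) and F6, we have $|p(g)|\ge d^{-5(J+1)}$ and $\|g\|\le d$, except with probability $Ld^{-4}$. Rescale $p$ and take a union bound over $m$.

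For (ii), let $\theta=d^{-2}$. A fixed unit $\ell$ satisfies $\mathbb P[|\ell'\beta_m|\le2\theta]\le2\theta\sqrt k$. Using a $\theta$-net and $M\ge4k$, the failure probability is at most
$$(3/\theta)^k\,2^M\,(2\theta\sqrt k)^{M/2}\le(192k\theta)^{M/4}\le1/d .$$

We record a consequence of (i). If the columns of $g\in\mathbb R^{d\times k}$ are orthogonal to $\mathcal F_{J-1}$, then $(g\beta)'f_j=0$ for $j<J$. On such matrices, the map $g\mapsto(g\beta)'f_J$ composed with its adjoint is $\Phi(S_J)$. On $\mathcal E_1$, this operator dominates $s^JI$, so the map has a right inverse of norm at most $s^{-J/2}$. Hence there are matrices $g_m$ with
$$Hg_m=z^Je_m+O(z^{J+1}),\qquad\|g_m\|_F\le(d/\sigma)^{LJ}. \tag{11}$$

*Step 2: the graph of $H$ moves slowly.* Fix the $\beta_m$. Let $P$ be the orthogonal projector onto $\{(\epsilon g,Hg):g\in\mathbb R^{kd}\}$, viewed as a function of $W$.

As a function of one entry of $W$, each entry of $P$ is rational of degree at most $2kdh$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2kdh$ times. Its total variation is therefore at most $4kdh$.

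The entries of $W$ are independent, with densities at most $\sqrt d/\sigma$. So each partial derivative of each entry of $P$ has expected absolute value at most $4kdh\sqrt d/\sigma$. Sum over all entries and derivatives, and apply Markov's inequality. With probability at least $1-1/d$, the derivative of $P$ in every direction $(E_1,\dots,E_k)$ satisfies
$$\|\dot P\|\le\Lambda\max_i\|E_i\|,\qquad\Lambda:=d^L/\sigma. \tag{12}$$

*Step 3: a small singular value forces approximate invariance.* Work on all the events above and on $\mathcal E_0$. Suppose that $\|Hv\|\le\epsilon$ for some unit $v$. Choose a unit $a\in\mathbb R^d$ such that $\ell=v'a$ has norm at least $k^{-1/2}$, and put
$$w=\big(z\,(v\beta_m)'(I-zA_m)^{-1}a\big)_m=z\,(\ell'\beta_m)_m+O(z^2).$$
Multiplication by $w$ has norm at most $1/(1-\rho)\le\Lambda$.

Given $g\in\mathbb R^{d\times k}$, differentiate in the direction $E_i=a(ge_i)'$. The resolvent identity gives $\dot Hv=w\,Hg$. Differentiating the identity $P(\epsilon v,Hv)=(\epsilon v,Hv)$ with $v$ held fixed, we get
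$$(I-P)(0,\,w\,Hg)=\dot P\,(\epsilon v,Hv).$$
By (12), the right side has norm at most $2\Lambda\epsilon\|g\|_F$. So there is $\bar g$ with
$$\|\bar g\|_F\le2\Lambda\|g\|_F,\qquad\|w\,Hg-H\bar g\|\le2\Lambda\epsilon\|g\|_F .$$
By induction on $i$, for every $g$,
$$\operatorname{dist}\big(w^iHg,\ \operatorname{range}H\big)\le i\,(2\Lambda)^i\,\epsilon\,\|g\|_F. \tag{13}$$

*Step 4: a dimension count.* By (ii), the set $\mathcal M=\{m:|\ell'\beta_m|\ge d^{-3}\}$ has at least $M/2$ elements. Let $Y$ be the matrix with columns $w^iHg_m$, for $m\in\mathcal M$ and $0\le i<q$. It has $n\ge2kd$ columns.

By (11), the lowest-order term of $w^iHg_m$ is $z^{J+i}(\ell'\beta_m)^ie_m$. Thus $Y$ has a triangular $n\times n$ submatrix whose diagonal entries have modulus at least $d^{-3q}$. The product of the singular values of $Y$ is therefore at least $d^{-3qn}$.

On the other hand, (11) and (13) give a number $N=(d/\sigma)^{Lh}$ such that $\|Y\|\le N$ and $Y$ is within $N\epsilon$ of a matrix of rank at most $kd\le n/2$. Hence $d^{-3qn}\le N^n\epsilon^{n/2}$, that is, $\epsilon\ge(d^{3q}N)^{-2}$. This is false if $L_1$ is large enough. ∎

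## 6. Proof of Theorem 2

Condition on systems for which $\mathcal E_0$ holds and $\lambda_{\min}(\Gamma)\ge\gamma$. Let $\Sigma_m=\sum_{t<T}x_m(t)x_m(t)'$. For a family $B=(B_m)$, put
$$\|B\|_\Gamma^2=\frac1M\sum_m\|B_m\Gamma_m^{1/2}\|_F^2,\qquad\|B\|_\Sigma^2=\frac1{MT}\sum_m\|B_m\Sigma_m^{1/2}\|_F^2 .$$
The first lemma compares these seminorms, regardless of the conditioning of $\Gamma_m$.

**Lemma 3.** *If $T\ge Ld(d+\log M)$, then with probability at least $1-1/d$, we have $T\Gamma_m/2\preceq\Sigma_m\preceq2T\Gamma_m$ for all $m$.*

*Proof.* The range of $\Gamma_m$ is $A_m$-invariant and contains all the states, so we work on this subspace. The matrix $\bar A=\Gamma_m^{-1/2}A_m\Gamma_m^{1/2}$ has norm at most $1$ and spectral radius at most $\rho$. In its Schur form, the strictly triangular part has norm at most $2$, and products containing that part $d$ times vanish. With $\tau=(1-\rho)/2$, it follows that
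$$\|\bar A^j\|\le\sum_{i<d}\binom ji2^i\rho^{j-i}\le(2/\tau)^d(\rho+\tau)^j .$$
Together with $\|\bar A^j\|\le1$, this gives $\sum_j\|\bar A^j\|\lesssim d$.

The whitened state $\bar x(t)=\Gamma_m^{-1/2}x_m(t)$ satisfies
$$\mathbb E\,\bar x(t+j)\bar x(t)'=\bar A^j\big(I-\bar A^t(\bar A^t)'\big).$$
So for a unit vector $a$, the covariance of $(a'\bar x(t))_{t<T}$ has norm at most $Ld$ and trace in $[T-Ld,T]$. By F7, $\sum_t(a'\bar x(t))^2$ is within $T/8$ of $T$, except with probability $2e^{-cT/d}$. A union bound over $m$ and over a $1/4$-net of size at most $9^d$ completes the proof. ∎

The second lemma converts prediction error into estimation error when the coefficients are unknown.

**Lemma 4.** *Suppose that $\widehat A_1,\dots,\widehat A_M$ span a space of dimension at most $k$, and that $\|\widehat A-A\|_\Gamma\le\delta\le c\sigma\sqrt\gamma$. Then $\mathrm{Err}(\widehat A)\lesssim d\delta^2/(\sigma^2\gamma)$.*

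*Proof.* Since $A_mb=V\beta_m$, we can write
$$V^+\widehat A_mb=\beta_m+\xi_m,\qquad\xi_m=V^+(\widehat A_m-A_m)b .$$
As $\Gamma_m\succeq bb'$, we have $\frac1M\sum\|\xi_m\|^2\le16\delta^2/\sigma^2$. Also, $\|\Gamma_m\|\le1/(1-\rho^2)$ implies $\frac1M\sum\beta_m\beta_m'\succeq(1-\rho^2)\gamma I$. For small $c$, the vectors $\beta_m+\xi_m$ therefore span $\mathbb R^k$.

It follows that $B\mapsto V^+Bb$ maps the span of the $\widehat A_m$ bijectively onto $\mathbb R^k$. Write its inverse as $\beta\mapsto W(\beta)+\Delta(\beta)$, and put $\omega^2=\sum_i\|\Delta(e_i)\|_F^2$. Then
$$\widehat A_m-A_m=\Delta(\beta_m)+\big[\Delta(\xi_m)+W(\xi_m)\big]. \tag{14}$$
The bracket has Frobenius norm at most $(\omega+\sqrt d)\|\xi_m\|$. Applying $\Gamma\succeq\gamma I$ to each row of $\Delta$, and then using (14), we get
$$\sqrt\gamma\,\omega\le\big\|(\Delta(\beta_m))_m\big\|_\Gamma\le\delta+L(\omega+\sqrt d)\,\delta/\sigma .$$
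For small $c$, the term in $\omega$ on the right can be absorbed. Hence $\omega\lesssim\sqrt d\,\delta/(\sigma\sqrt\gamma)$, and substituting this into (14) proves the lemma. ∎

We now bound the prediction errors, on the event of Lemma 3.

*Individual estimates.* Put $N_m=\sum_t\eta_m(t+1)x_m(t)'$, so that $(\widetilde A_m-A_m)\Sigma_m=N_m$. Orthogonality of martingale differences gives $\mathbb E\operatorname{tr}(N_m\Gamma_m^+N_m')\le Td^2$. Markov's inequality, applied to the average over $m$, then shows that with probability at least $1-1/d$,
$$\|\widetilde A-A\|_\Gamma^2\lesssim d^3/T. \tag{15}$$
We also have $\mathcal L(B)=\mathcal L(\widetilde A)+\|B-\widetilde A\|_\Sigma^2$. So for any family $A^\circ$ with $\mathcal L(\widehat A)\le\mathcal L(A^\circ)$,
$$\|\widehat A-A\|_\Gamma\lesssim\|A^\circ-A\|_\Gamma+\|\widetilde A-A\|_\Gamma. \tag{16}$$

*Joint least squares.* Take $A^\circ=A$ in (16).

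*The two-step estimator.* The matrix with columns $U\widehat\beta_m$ is a best rank-$k$ approximation of the matrix with columns $\widetilde A_mb$. The matrix with columns $V\beta_m=A_mb$ also has rank at most $k$. By the triangle inequality and (15),
$$\frac1M\sum_m\|U\widehat\beta_m-V\beta_m\|^2\lesssim d^3/T .$$
The family $A_m^\circ=W(V^+U\widehat\beta_m)$ is feasible in the second step, and it satisfies $\|A^\circ-A\|_\Gamma^2\lesssim d^4/(\sigma^2T)$.

For both estimators, (16) now gives $\|\widehat A-A\|_\Gamma^2\lesssim d^4/(\sigma^2T)$. The condition on $T$ allows us to apply Lemma 4, which proves the theorem. ∎

## 7. Proof of Theorem 3

Put $\mu=\min(k,M)$ and $\zeta=\mu d/M+\nu$.

*Choice of a depth.* We first find an integer $J$ with
$$\min(MJ,\,D_J)\le\mu d/80,\qquad J\ge c_1\zeta, \tag{17}$$
where $c_1$ is an absolute constant. The first condition holds for $J_1=\lfloor\mu d/(80M)\rfloor$.

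If $k\le\frac16\log d$, it also holds for $J_2=\lfloor(k/e)(d/80)^{1/k}\rfloor-k$, because $D_J\le(e(J+k)/k)^k$. Since $J_2$ is at least a constant multiple of $\nu$, we can take $J=\max(J_1,J_2)$.

If $k>\frac16\log d$, then $\nu=O(\log d)$, and we claim that $\mu d/M\ge\nu$. This is clear for $M\le\sqrt d$. For $M>\sqrt d$, the hypothesis $MT\le e^{c\zeta}$ forces $\zeta\ge2\nu$ when $c$ is small, which is the claim. So $J=J_1$ works.

*A weakly excited subspace.* Define
$$\mathcal V=\{v\in\mathbb R^{d\times k}:\ (v\beta_m)'A_m^jb=0\ \text{ for all }m\text{ and all }j<J\}.$$
The constraints of order $j$ are values of one polynomial in $\mathcal H_{j+1}$. So $\mathcal V$ has codimension at most $\min(MJ,D_J)\le\mu d/80$.

The span of $b,Ab,\dots,A^{J-1}b$ does not change when a matrix of the form $by'$ is added to $A$. Therefore $\mathcal V$ depends only on the $\beta_m$ and the matrices $(I-bb')W_i$. In particular, it is independent of $g=\sigma d^{-1/2}[G_1'b,\dots,G_k'b]$. Set
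$$v=P_{\mathcal V}\,g,\qquad A_m^0=A_m-b\,(v\beta_m)' .$$
Let $\mathcal G$ be generated by the $\beta_m$, the matrices $(I-bb')W_i$, and $g-v$. Then $A^0$ is $\mathcal G$-measurable. Given $\mathcal G$, the matrix $v$ is centered Gaussian with covariance $(\sigma^2/d)P_{\mathcal V}$.

*The data carry little information about $v$.* Under $A$ and $A^0$, the conditional means of $x_m(t+1)$ differ by $b\,(v\beta_m)'x_m(t)$. On $\mathcal E_0$, the definition of $\mathcal V$ gives
$$\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A^0})=\frac12\sum_{m,t}\mathbb E_A\big((v\beta_m)'x_m(t)\big)^2\le\frac{T\rho^{2J}}{2(1-\rho^2)}\sum_m\|v\beta_m\|^2 .$$
We have $\mathbb E\|v\beta_m\|^2\le\sigma^2$. By Pinsker's inequality, generating the data from $A^0$ instead of $A$ changes the probability of any event by at most
$$e^{-cd}+L\sqrt{MT}\,\rho^J .$$
By (17) and $\zeta\ge\log d$, this is below $0.05$ if the constant in the theorem is small enough.

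*The unobserved component is large.* Suppose now that the data are generated from $A^0$. Given $\mathcal G$, the estimator is then independent of $v$, and
$$\|\widehat A_m-A_m\|\ge\big\|v\beta_m-(\widehat A_m-A_m^0)'b\big\| .$$
By Anderson's inequality (F7), the probability of success is at most that of the event $\frac1M\sum\|v\beta_m\|^2\le\sigma^2/4$.

Put $B=\frac1M\sum\beta_m\beta_m'$. Since $\mathbb E\|B\|_F^2\le1/M+1/k$, we have $\|B\|_F^2\le20/\mu$ with probability at least $0.9$. On this event, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big[\frac1M\sum_m\|v\beta_m\|^2\,\Big|\,\mathcal G\Big]=\frac{\sigma^2}d\operatorname{tr}\big(P_{\mathcal V}(B\otimes I_d)\big)\ge\frac{\sigma^2}d\Big(d-\sqrt{\operatorname{codim}\mathcal V}\,\sqrt d\,\|B\|_F\Big)\ge\frac{\sigma^2}2 .$$
The conditional variance is at most $2\sigma^4/d$. By Chebyshev's inequality, the total probability of success is at most $0.05+0.1+32/d\le1/4$. ∎

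## 8. Auxiliary Probabilistic Inequalities

We use the following standard facts.

**F1** [14]. Suppose that a standard Gaussian vector is observed through successive linear maps, each determined by the earlier observations. Given the observations, its projection onto the common kernel of these maps is standard Gaussian on that kernel.

**F2** [17]. A $p\times n$ standard Gaussian matrix $Z$ satisfies $\mathbb P[\sigma_{\min}(Z)\le\sqrt p-\sqrt n-t]\le e^{-t^2/2}$.

**F3.** By the Sudakov–Fernique inequality and Gaussian concentration [18],
$$\mathbb P\Big[\sup_{\|\beta\|=1}\Big\|\sum_i\beta[i]G_i\Big\|\ge2\sqrt d+\sqrt k+t\Big]\le e^{-t^2/2}.$$

**F4.** A Gaussian vector $y$ with covariance $\Omega$ and any mean satisfies $\mathbb E\,e^{-\|y\|^2/2}\le\det(I+\Omega)^{-1/2}$.

**F5** [19]. Consider $M$ independent, identically distributed positive semidefinite $n\times n$ matrices, with norm at most $R$ and mean at least $\lambda I$. Their average is at least $\lambda I/2$, except with probability $ne^{-M\lambda/(8R)}$.

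**F6** [20]. If $p\ne0$ is a polynomial of degree $j$ and $g$ is standard Gaussian, then $\mathbb P\big[|p(g)|\le t\,(\mathbb Ep(g)^2)^{1/2}\big]\le Lj\,t^{1/j}$.

**F7** [18, 21]. For $y\sim N(0,\Omega)$, the Hanson–Wright inequality gives
$$\mathbb P\big[\,|\|y\|^2-\operatorname{tr}\Omega|\ge t\,\big]\le2\exp\big(-c\min(t^2/\|\Omega\|_F^2,\ t/\|\Omega\|)\big).$$
Anderson's inequality gives $\mathbb P[\|y-a\|\le t]\le\mathbb P[\|y\|\le t]$ for every $a$.

**Lemma 5 (Removing a mean).** *Let $Y$ be a $p\times n$ matrix with independent Gaussian rows, having common covariance $\Omega$ and arbitrary means. Then $Y'Y$ dominates a matrix distributed as $\Omega^{1/2}Z'Z\,\Omega^{1/2}$, where $Z$ is standard Gaussian of size $(p-n)\times n$.*

*Proof.* Let $O$ have $p-n$ orthonormal columns that are orthogonal to the columns of $\mathbb EY$. Then $Y'Y\succeq(O'Y)'(O'Y)$, and the rows of $O'Y$ are independent $N(0,\Omega)$. ∎

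**Lemma 6 (Negative moments of determinants).** *Let $Z$ be standard Gaussian of size $p\times n$, let $r>0$, and let $0<t\le p-n-2r$. Then, for every $\Omega\succeq0$,*
$$\mathbb E\det(Z'Z)^{-r}\le t^{-nr},\qquad\mathbb E\det\big(I+\Omega^{1/2}Z'Z\,\Omega^{1/2}\big)^{-r}\le\det(I+t\Omega)^{-r}.$$

*Proof.* The digamma function is increasing and satisfies $\psi(x)\ge\log(x-\frac12)$ for $x>\frac12$. So, for $l>2r+1$,
$$\mathbb E(\chi_l^2)^{-r}=2^{-r}\exp\Big(-\int_{l/2-r}^{l/2}\psi(x)\,dx\Big)\le(l-2r-1)^{-r}.$$
For a set $\mathcal I$ of columns, $\det(Z_{\mathcal I}'Z_{\mathcal I})$ is a product of $|\mathcal I|$ independent chi-square variables, each with at least $p-n+1$ degrees of freedom. Hence $y_{\mathcal I}=t^{-|\mathcal I|}\det(Z_{\mathcal I}'Z_{\mathcal I})$ satisfies $\mathbb E\,y_{\mathcal I}^{-r}\le1$. Taking all columns gives the first claim.

For the second, rotational invariance lets us assume $\Omega=\operatorname{diag}(\omega_i)$. Expanding in principal minors,
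$$\frac{\det(I+\Omega^{1/2}Z'Z\,\Omega^{1/2})}{\det(I+t\Omega)}=\sum_{\mathcal I}\frac{\prod_{i\in\mathcal I}t\omega_i}{\det(I+t\Omega)}\;y_{\mathcal I}.$$
The weights sum to one, so the claim follows from convexity of $x\mapsto x^{-r}$. ∎

## 9. Concluding Remarks

Systems that share a basis can supply the excitation that each of them lacks. With a single noise channel and a perturbed basis, the optimal total number of observations is $e^{\Theta(\nu)}$. Two basis matrices already reduce the exponent from $d$ to $\sqrt d$, and logarithmically many make the problem polynomial.

We have determined only the order of the exponent, and the constants in our proofs are large. For a limited number of systems, a factor $\log d$ remains between the bounds, and the upper bound is restricted to $k\le\frac16\log d$. It is also open to find the sharp exponent for noise of intermediate rank, and to treat unit roots, partial observations and misspecified bases.

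## References

[1] A. Modi, M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Joint learning of linear time-invariant dynamical systems. *Automatica*, 2024. arXiv:2112.10955.

[2] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Finite time identification in unstable linear systems. *Automatica*, 2018.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

[4] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.

[5] F. Pasqualetti, S. Zampieri, F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control of Network Systems*, 2014.

[6] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.

[7] A. Tsiamis, G. J. Pappas. Linear systems can be hard to learn. arXiv:2104.01120.

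[8] S. Sun, J. Li, Y. Mo. Finite sample performance analysis of MIMO systems identification. arXiv:2310.11790.

[9] T. T. C. K. Zhang, L. F. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428.

[10] M. Rui, T. Horel, M. Dahleh. Estimation of models with limited data by leveraging shared structure. arXiv:2310.02864.

[11] H. Tyagi. Joint learning of linear dynamical systems under smoothness constraints. arXiv:2406.01094.

[12] W. Chen, C. Wen, S. Hua, C. Sun. Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus. *IEEE Trans. Automatic Control*, 2014.

[13] H. J. van Waarde, C. De Persis, M. K. Camlibel, P. Tesi. Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Systems Letters*, 2020.

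[14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[15] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[16] E. Wegert, L. N. Trefethen. From the Buffon needle problem to the Kreiss matrix theorem. *Amer. Math. Monthly*, 1994.

[17] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

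[21] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
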